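\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\tr}{tr}

\title{Adam Rounds the Row-Normalized Classifier:\\ A Distribution-Free Comparison of Two Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
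\maketitle

\begin{abstract}
Row normalization is known to generalize better than Adam when the class means are Gaussian and nearly orthogonal. We show that no model of the training data is needed. Take any \(N\) points in a fixed number of classes, each separated from the rest by a fixed margin, and write them in a uniformly random basis of dimension \(d\gg\log N\). Then row-normalized gradient descent converges in direction, and full-batch Adam learns the entrywise sign of that limit, up to a vanishing error. In other words, Adam performs Goemans--Williamson hyperplane rounding on the row-normalized classifier. Adam's test logits are those of row normalization plus independent Gaussian noise, so its expected risk is asymptotically no smaller for any convex Lipschitz loss. Under isotropic noise around arbitrary correctly classified centers, its error exponent is at most \(0.7246\ldots\) times that of row normalization. This constant is sharp, and the ratio can be arbitrarily small. Class-weighted versions of the rounding theorem hold for growing numbers of classes and, with weight decay, for nonseparable data. The corresponding ordering against Muon is false.
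\end{abstract}

\section{Introduction}

Optimizers that normalize each row of the gradient can match Adam \citep{adam} in language-model training while storing less state \citep{glentis,deng}. \citet{kim} recently gave a statistical explanation. For a linear classifier trained on independent Gaussian class means, they prove that row normalization learns the means, that Adam learns their signs, and that the signs have the larger test error.

Their argument relies on knowing the solution in advance. Gaussian means are nearly orthogonal, and so the means themselves nearly maximize the row-norm margin. When classes are correlated, multimodal or unequally difficult, there is no such formula, and the margin problem may have many solutions. The same work also shows that Adam can win when the data are aligned with its coordinate axes. This leaves a basic question: \emph{once such alignment is excluded, is the advantage of row normalization a property of Gaussian data, or of the optimizers?}

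We show that against Adam it is a property of the optimizers. In a random basis, the two learned classifiers are related by
\[
W^{\mathrm{Adam}}\ \approx\ \mathrm{const}\cdot\sign\bigl(W^{\mathrm{RowGD}}\bigr),
\]
although neither has a closed form. Since the coordinate hyperplanes are random, the right side is the rounding scheme of \citet{gw}, repeated \(d\) times. It keeps the signal in every row and adds noise whose covariance can be computed exactly.

\subsection{Our Contributions}

\begin{itemize}[leftmargin=*]
\item \textbf{A rounding theorem without a data model.} On every one-versus-rest separable dataset, row-normalized descent converges in direction to the lexicographic maximum-margin classifier. Adam, SignGD and Signum approach its rounding (Theorem~\ref{thm:main}). We assume neither uniqueness of the maximum-margin solution nor convergence of the iterates. For the momentum methods other than Adam, the result extends to random reshuffling (Proposition~\ref{prop:rr}).

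\item \textbf{Population orderings with a sharp constant.} Adam's logits are a noisy copy of the row-normalized logits, which orders all convex Lipschitz risks (Theorem~\ref{thm:risk}). The ratio of error exponents, equal to \(2/\pi\) in the model of \citet{kim}, ranges over \((0,0.7246\ldots]\) and cannot exceed it. The endpoint is determined by the Goemans--Williamson constant (Theorem~\ref{thm:acc}).

\item \textbf{Many classes and nonseparable data.} A class-weighted rounding theorem holds for every separable dataset, with any number of classes (Theorem~\ref{thm:many}). With weight decay it needs neither separability nor a finite sample (Theorem~\ref{thm:wd}).

\item \textbf{The comparison with Muon depends on the data.} Muon beats row normalization on a four-point dataset under isotropic noise (Proposition~\ref{prop:limits}).
\end{itemize}

\subsection{Related Work}

\paragraph{Generalization of row-normalized methods.}
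The closest work is \citet{kim}. Their result on Haar rotations, which concerns one point per class and nearly orthonormal means, suggested our setting. \citet{braun} compare row and spectral normalization for binary classification with Gaussian matrix inputs, and find that either can win under anisotropic noise. Both papers identify the learned classifier through their data model.

\paragraph{Implicit bias.}
Full-batch Adam maximizes the max-norm margin \citep{zzc,fan}, Muon the spectral margin \citep{fan}, and row normalization the row-norm margin \citep{kim}. \citet{li} treat random reshuffling, and \citet{xieli} treat weight decay. Our estimates on Adam's moments adapt arguments of \citet{zzc} and \citet{xieli}. Lexicographic margins appear in the study of regularization paths \citep{rosset,nacson}.

\paragraph{Adam under rotations.}
Adam is sensitive to the choice of basis \citep{xml,depavia}. However, \citet{zhangmaes} observe that random rotations within the incoming weights of each neuron do not degrade its performance on GPT-2, ViT or ResNet. Our rotations act within these same blocks.

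\paragraph{Random signs.}
The static facts we use about random signs are classical. They include the arcsine law \citep{vanvleck}, hyperplane rounding \citep{gw}, and the nearly Euclidean behavior of \(\ell_1\) on randomly oriented sets \citep{flm,pv}. What is new here is that training with Adam carries out this rounding, and that the rounded object is the limit of another optimizer.

\section{Preliminaries}

\paragraph{Notation.}
We write \(\|\cdot\|\) for the Euclidean norm and \(\widehat v=v/\|v\|\). The rows of \(W\in\R^{k\times d}\) are \(w_1,\dots,w_k\), and \(\|W\|_{\row}=\max_i\|w_i\|\). The softmax map is \(\mathbb S\). Constants \(C,c>0\) are universal unless stated otherwise. Training time always tends to infinity before the dimension does.

\paragraph{Data and loss.}
The training set \(\{(x_n,y_n)\}_{n=1}^N\subset\R^d\times[k]\) is deterministic and contains each of the \(k\ge2\) classes. We take \(\|x_n\|\le1\), since rescaling the inputs only rescales the learning rate. The loss is
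\[
L(W)=-\frac1N\sum_n\log\mathbb S_{y_n}(Wx_n).
\]
A \emph{constraint} is a pair \(q=(n,j)\) with \(j\ne y_n\). It \emph{involves} the classes \(y_n\) and \(j\). Put
\[
A_q=(e_{y_n}-e_j)x_n^\top,\qquad \mar(W)=\min_q\ip{A_q}{W},\qquad \gamma_{\row}=\max_{\|W\|_{\row}\le1}\mar(W).
\]
The data are separable if \(\gamma_{\row}>0\). Our main theorem uses a stronger condition.

\begin{assumption}[One-versus-rest margin]\label{ass:ovr}
There is \(\gamma>0\) such that each class \(i\) has a unit vector \(a_i\) with \(\ip{a_i}{x_n}\ge\gamma\) when \(y_n=i\) and \(\ip{a_i}{x_n}\le-\gamma\) otherwise.
\end{assumption}

This holds for every separable binary dataset, and for every labeling of linearly independent inputs. It implies \(\gamma_{\row}\ge2\gamma\).

\paragraph{Optimizers.}
All weights and buffers start at zero, and \(G_t\) denotes the full-batch gradient. Let \(M_{t+1}=\beta M_t+(1-\beta)G_t\) with \(\beta\in[0,1)\). RowGDM subtracts \(\eta_t\) times the matrix obtained by scaling each nonzero row of \(M_{t+1}\) to unit length. Signum subtracts \(\eta_t\sign(M_{t+1})\). For \(\beta=0\) these are RowGD and SignGD. Adam, with \(0<\beta_1\le\beta_2<1\), uses the entrywise recursion
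\[
M_{t+1}=\beta_1M_t+(1-\beta_1)G_t,\quad V_{t+1}=\beta_2V_t+(1-\beta_2)G_t^{2},\quad W_{t+1}=W_t-\eta_t\frac{M_{t+1}}{\sqrt{V_{t+1}}},
\]
with \(0/0=0\). These are the conventions of \citet{kim}. We call RowGD and RowGDM the \emph{row methods}, and SignGD, Signum and Adam the \emph{sign methods}. The next two assumptions hold throughout.

\begin{assumption}[Learning rate]
The sequence \(\eta_t>0\) is nonincreasing, \(\eta_t\to0\), and \(S_t:=\sum_{s<t}\eta_s\to\infty\).
\end{assumption}

\begin{assumption}[Random basis]
Every training and test input \(x\) is presented as \(Rx\), where \(R\) is Haar distributed on \(\mathsf O(d)\) and independent of the data.
\end{assumption}

A rotation-invariant data model satisfies the last assumption automatically. We report weights in the original coordinates, by multiplying them on the right by \(R\). The row methods then do not depend on \(R\).

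\paragraph{Rounding.}
Let \(c_d=\sqrt{\pi/(2d)}\) and define
\[
\rd(v)=c_d\,\|v\|\,R^\top\sign(Rv).
\]
For a matrix, \(\rd\) acts on each row. In the coordinates seen by the optimizer, the rounding of a matrix with unit rows is \(c_d\) times its entrywise sign. The normalized iterates are \(\overline W_t^{\row}=W_t/S_t\) for a row method and \(\overline W_t^{\sign}=c_dW_t/S_t\) for a sign method.

\section{Main Results}\label{sec:main}

Section~\ref{sec:round} identifies the two learned classifiers. Section~\ref{sec:pop} compares their population performance, and Section~\ref{sec:rr} treats mini-batches.

\subsection{The Classifiers Selected by the Two Optimizers}\label{sec:round}

A \emph{lexicographic maximizer} maximizes the smallest of the margins \(\ip{A_q}{W}\) over \(\|W\|_{\row}\le1\), then the second smallest, and so on.

\begin{theorem}[Rounding theorem]\label{thm:main}
Suppose Assumption~\ref{ass:ovr} holds.
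\begin{enumerate}[label=(\roman*)]
\item There is a unique lexicographic maximizer \(U\). Its rows are unit vectors in the span of the training inputs, and \(\overline W_t^{\row}\to U\) for every row method.
\item Let \(\varepsilon\in(0,1]\) and \(\delta=(\varepsilon\gamma/(14k))^{4^k}\). With probability at least \(1-Ck^2Ne^{-cd\delta^2}\) over \(R\), every sign method, with any admissible momenta and schedule, satisfies
\[
\limsup_{t\to\infty}\bigl\|\overline W_t^{\sign}-\rd(U)\bigr\|_{\mathrm F}\le\varepsilon .
\]
\end{enumerate}
\end{theorem}

In particular, if \(k\) and \(\gamma\) are fixed and \(\log N=o(d)\), every sequence of datasets has the \emph{rounding property}: for a deterministic \(U\) with unit rows,
\begin{equation}\label{eq:R}
\limsup_{t\to\infty}\|\overline W_t^{\row}-U\|_{\row}=o(1),\qquad
\limsup_{t\to\infty}\|\overline W_t^{\sign}-\rd(U)\|_{\row}=\oP(1).
\end{equation}

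\paragraph{Proof idea.}
Margin maximization may determine only the rows of the hardest classes. The other rows can have exponentially smaller gradients, but both optimizers move them at full speed, so they must be tracked separately. We do this one row at a time. A row determined by the margin problem is nearly an extreme point of the set of allowed updates. Its updates must then be nearly constant, and the remaining rows solve a margin problem with that row frozen. Assumption~\ref{ass:ovr} ensures that each such problem determines another row. The primal and dual solutions of all these problems involve at most \(2k^2\) fixed vectors. In a random basis they remain nearly optimal when the ball of row updates is replaced by Adam's cube.

\subsection{Comparison of Population Performance}\label{sec:pop}

Let \(\theta_{ij}\) be the angle between \(u_i\) and \(u_j\), and define entrywise
\[
\Omega=\arcsin(UU^\top)-UU^\top .
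\]
This matrix is positive semidefinite, because \(\arcsin\) has nonnegative Taylor coefficients.

\begin{theorem}[Adam adds independent logit noise]\label{thm:risk}
Fix \(k\), \(\gamma\) and the momentum parameters. Suppose Assumption~\ref{ass:ovr} holds and \(\log N=o(d)\). Let \(\Pi\) project onto the span of the training inputs. Let \((x,y)\) follow any test distribution whose second moment \(\Sigma=\E xx^\top\) satisfies
\begin{equation}\label{eq:moment}
\|\Pi\Sigma\Pi\|_{\mathrm{op}}\le C_0,\qquad \tr\bigl((I-\Pi)\Sigma\bigr)\le C_0\tr(I-\Pi)
\end{equation}
for a fixed \(C_0\). Then, for every fixed loss \(\ell\) that is Lipschitz in the logits,
\[
\lim_{d\to\infty}\limsup_{t\to\infty}\left|\E\,\ell\bigl(\overline W_t^{\sign}x,y\bigr)-\E\,\ell\Bigl(Ux+\frac{\|x\|}{\sqrt d}\,\xi,\ y\Bigr)\right|=0,
\]
where \(\xi\sim\mathcal N(0,\Omega)\) is independent of \((x,y)\) and the first expectation includes \(R\).

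If \(\ell\) is also convex, the expected risk of a sign method is thus at least that of a row method, up to \(o(1)\). For cross-entropy at any fixed temperature, the gap is bounded away from zero whenever \(\mathbb P(\|x\|^2\ge c_0d)\ge c_0\) for a fixed \(c_0>0\).
\end{theorem}

Condition~\eqref{eq:moment} holds whenever \(\Sigma\preceq C_0I\). It also covers problems with identical training and test distributions and nonvanishing error. For example, take \(x=\pm\mu+\mathcal N(0,I)\) with \(\|\mu\|^2=a\sqrt d\) and \(N\) fixed. The training inputs are asymptotically orthogonal with equal norms, so \(u_1=-u_2\) is asymptotically their normalized signed sum and \(\ip{u_1}{\mu}\to a\sqrt N\). With \(\Phi\) the normal distribution function, the expected accuracies tend to \(\Phi(a\sqrt N)\) for row normalization and \(\Phi(a\sqrt{2N/\pi})\) for Adam.

We next consider the regime of \citet{kim}, where the misclassification probability \(\Err(W)\) is exponentially small. Define
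\[
c_*=\max_{0<\theta\le\pi}\frac{1-\cos\theta}{\theta}=\frac{2}{\pi\alpha_{\mathrm{GW}}}=0.7246\ldots,
\]
where \(\alpha_{\mathrm{GW}}=0.8785\ldots\) is the Goemans--Williamson constant.

\begin{theorem}[Sharp accuracy ordering]\label{thm:acc}
Suppose \eqref{eq:R} holds and \(\log k=o(d)\). Fix \(\sigma,\gamma_0>0\) and \(\kappa\ge1\). Let the test distribution be a finite mixture whose component \(r\) has weight \(\pi_r\), label \(y(r)\) and input law \(\mathcal N(\mu_r,\sigma^2\Sigma_r/d)\). Assume that \(\log(1/\min_r\pi_r)=o(d)\) and that, for all \(r\) and \(j\ne y(r)\),
\[
\|\mu_r\|\le1,\qquad \tr\Sigma_r=d,\qquad \kappa^{-1}I\preceq\Sigma_r\preceq\kappa I,\qquad \ip{u_{y(r)}-u_j}{\mu_r}\ge\gamma_0 .
\]
\begin{enumerate}[label=(\roman*)]
\item With probability tending to one, \(\limsup_t\Err(\overline W_t^{\row})<\liminf_t\Err(\overline W_t^{\sign})\). Moreover,
\[
\limsup_{t\to\infty}\frac{\log\Err(\overline W_t^{\sign})}{\log\Err(\overline W_t^{\row})}\le\frac{\kappa}{\kappa+c_*^{-1}-1}+\oP(1).
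\]
\item For isotropic noise (\(\kappa=1\)) this bound is \(c_*\). All limit points in \(t\) of \(-(2\sigma^2/d)\log\Err\) are then within \(\oP(1)\) of
\[
\min_{r,\,j\ne y(r)}\frac{\ip{u_{y(r)}-u_j}{\mu_r}^2}{2(1-\cos\theta_{y(r)j})}\quad\text{(row methods)},\qquad
\min_{r,\,j\ne y(r)}\frac{\ip{u_{y(r)}-u_j}{\mu_r}^2}{2\theta_{y(r)j}}\quad\text{(sign methods)}.
\]
\item Every number in \((0,c_*]\) is the limiting ratio in an isotropic example with three training points that satisfy Assumption~\ref{ass:ovr}.
\end{enumerate}
\end{theorem}

\paragraph{Underlying mechanism.}
Rounding nearly preserves the logits of any fixed input of bounded norm. It changes the squared distance between two rows at angle \(\theta\) from \(2(1-\cos\theta)\) to \(2\theta\), because a random hyperplane separates them with probability \(\theta/\pi\). The distance from the input to the boundary between these two classes is therefore multiplied by
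\[
\sqrt{(1-\cos\theta)/\theta}\le\sqrt{c_*}<0.852 .
\]
Orthogonal class means correspond to \(\theta=\pi/2\) and give the exponent ratio \(2/\pi\). For two classes with similar rows the ratio is about \(\theta/2\), so Adam's disadvantage is largest on the finest distinctions.

\subsection{Robustness to Stochastic Training}\label{sec:rr}

\begin{proposition}[Random reshuffling]\label{prop:rr}
In the setting of Theorem~\ref{thm:main}, split each epoch arbitrarily into \(m\) equal mini-batches, and let \(1-\beta\le\delta/(21m)\). On the event of Theorem~\ref{thm:main}(ii), mini-batch RowGDM satisfies \(\limsup_t\|\overline W_t-U\|_{\mathrm F}\le\varepsilon\), and mini-batch Signum satisfies \(\limsup_t\|\overline W_t-\rd(U)\|_{\mathrm F}\le\varepsilon\).
\end{proposition}

\section{Extensions to Many Classes and Nonseparable Data}\label{sec:ext}

\subsection{Any Number of Classes}

Theorem~\ref{thm:main} controls every row, at a cost that grows quickly with \(k\). This cost disappears for the rows that the margin problem itself determines. For a matrix \(U\) with unit rows and a probability vector \(\nu\) on \([k]\), define
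\[
\omega(\epsilon)=\max\Bigl\{\sum_i\nu_i\bigl(1-\ip{u_i}{v_i}\bigr):\ \|V\|_{\row}\le1,\ \mar(V)\ge\gamma_{\row}-\epsilon\Bigr\}.
\]

\begin{theorem}[Rounding on every separable dataset]\label{thm:many}
Suppose \(\gamma_{\row}>0\), and fix \(U\), \(\nu\) and \(\delta\in(0,1]\). With probability at least \(1-CkNe^{-cd\delta^2}\),
\[
\limsup_{t\to\infty}\sum_i\nu_i\|\overline w_{i,t}^{\row}-u_i\|^2\le2\omega(0),\qquad
\limsup_{t\to\infty}\sum_i\nu_i\|\overline w_{i,t}^{\sign}-\rd(u_i)\|^2\le C\sqrt{\omega(5\delta)+\delta}.
\]
In particular, let \(H\) minimize \(\sum_i\|h_i\|\) over convex combinations of the \(A_q\). Take \(\nu_i=\|h_i\|/\gamma_{\row}\), and \(u_i=\widehat h_i\) whenever \(h_i\ne0\). Then the first limit is zero. With probability at least \(1-1/d\), the second is at most
\[
C\left(\frac{\log(Nd)}{\gamma_{\row}^2\,d}\right)^{1/4}.
\]
\end{theorem}

\begin{corollary}[Stable margin problems]\label{cor:stable}
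Suppose the data are separable and \(\log N=o(d)\). Suppose there is \(U\) with unit rows such that \(\|V\|_{\row}\le1\) and \(\mar(V)\ge\gamma_{\row}-o(1)\) imply \(\|V-U\|_{\row}\to0\). Then \eqref{eq:R} holds, with no further restriction on \(k\).
\end{corollary}

\citet[Appendix~D]{kim} establish this stability for isotropic Gaussian clouds, where \(U\) consists of the normalized class means. Corollary~\ref{cor:stable} and Theorem~\ref{thm:acc} then recover their sign geometry and their exponents \(1/2\) and \(1/\pi\).

\subsection{Weight Decay}

Decoupled weight decay replaces margin maximization by a norm constraint. \citet[Theorem~1.1]{xieli} prove that if full-batch AdamW with decay \(\lambda\), with \(\beta_1\le\beta_2<1\) and with nonincreasing, nonsummable steps converges on a \(C^1\) loss, then its limit is a KKT point under the constraint that all weights have magnitude at most \(1/\lambda\). Likewise, RowGD with decay \(1/\rho\) is the Frank--Wolfe method on \(\{\|W\|_{\row}\le\rho\}\). We compare the two constrained solutions.

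\begin{theorem}[Rounding without separability]\label{thm:wd}
Let \(L\) be the expected cross-entropy under any distribution with \(\E\|x\|\le1\). Let \(W^*\) minimize \(L\) over \(\|W\|_{\row}\le\rho\), and let \(W'\) minimize it over \(\max_i\|Rw_i\|_\infty\le\rho c_d\). Let \(g_i\) be the rows of \(-\nabla L(W^*)\), and suppose \(\Lambda=\sum_i\|g_i\|>0\). Then
\[
\E_R\sum_i\frac{\|g_i\|}{\Lambda}\,\frac{\|w_i'-\rd(w_i^*)\|^2}{\rho^2}\le C\left(\frac{\log k}{\Lambda^2d}\right)^{1/4}.
\]
\end{theorem}

The bound does not involve the sample size, and it allows \(k\gg d\), as in a language-model head.

\subsection{Limits of the Comparison}

SpecGD and exact-SVD Muon replace row normalization by the polar factor of the gradient and of the momentum, respectively.

\begin{proposition}[Two counterexamples]\label{prop:limits}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let \(\eta_t=\eta_0(t+1)^{-1/2}\). There is a dataset of four points and three classes in \(\R^2\subset\R^d\) with the following property. For the uniform isotropic test mixture centered at the training points, the limiting error exponent of SpecGD and Muon is at least \(1.08\) times that of the row methods.
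\item Property~\eqref{eq:R} fails for some datasets with \(k=2\), \(\gamma=1/4\) and \(N\le2\cdot5^d\).
\end{enumerate}
\end{proposition}

Part (i) holds in every basis, since these methods are rotation equivariant. Part (ii) shows that \(\log N=o(d)\) cannot be relaxed to \(\log N=O(d)\).

\section{Conclusion}

\paragraph{Implications.}
Full-batch Adam normalizes across classes and also within each row. In a random basis, the first operation reproduces row normalization, including its choice among maximum-margin solutions. The second adds noise with covariance \(\Omega\). Of the two orderings found by \citet{kim}, the one against Adam therefore needs no model of the training data, while the one against Muon does.

\paragraph{Limitations and outlook.}
We treat linear classifiers on fixed features. The dimension required in Theorem~\ref{thm:main}(ii) is doubly exponential in \(k\), and we do not know whether this is necessary. The weights in Theorems~\ref{thm:many} and~\ref{thm:wd} can vanish on some classes. Mini-batch Adam and Adam with a positive stability constant have different limits \citep{baek,fansz} and are not covered. It would be useful to know how much rounding noise remains in those cases and in hidden layers.

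\appendix
\section*{Overview of the Appendix}

Appendix~\ref{app:dyn} analyzes the optimizers for a fixed dataset and basis. Appendix~\ref{app:round} collects the facts about rounding. Appendices~\ref{app:main} and~\ref{app:ext} prove the results of Sections~\ref{sec:main} and~\ref{sec:ext}.

\section{Row-wise Analysis of the Optimizers}\label{app:dyn}

In this appendix \(o(1)\) refers to \(t\to\infty\), and constants may depend on everything except \(t\).

Write \(W_{t+1}=W_t+\alpha_t\Delta_t\). For a row method, take \(\alpha_t=\eta_t\) and let \(\K\) be the Euclidean unit ball. For a sign method, take \(\alpha_t=\eta_t/c_d\) and \(\K=\{w:\|Rw\|_\infty\le c_d\}\). The support function \(\psi(g)=\max_{w\in\K}\ip gw\) equals \(\|g\|\) in the first case and \(c_d\|Rg\|_1\) in the second. With
\[
\Av_t[f]=S_t^{-1}\sum_{s<t}\eta_sf_s
\]
we have \(\overline W_t=\Av_t[\Delta]\).

For \(q=(n,j)\), put \(p_{q,t}=\mathbb S_j(W_tx_n)\). Let \(g_{i,t}\) be row \(i\) of \(-N\nabla L(W_t)=\sum_qp_{q,t}A_q\). Let \(P_{i,t}\) be the sum of \(p_{q,t}\) over the constraints involving \(i\), so that \(\|g_{i,t}\|\le P_{i,t}\).

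\begin{lemma}[Row-wise steepest descent]\label{lem:opt}
For every method and every row \(i\):
\begin{enumerate}[label=(\alph*)]
\item \(\|\Delta_{i,t}\|\) is bounded by a constant depending only on the momentum parameters.
\item \(\ip{g_{i,t}}{\Delta_{i,t}}\ge\psi(g_{i,t})-o(1)P_{i,t}\).
\item For a row method, \(\|\Delta_{i,t}\|\le1\). For a sign method, \(\Av_t[(R\Delta_i)_a^2]\le c_d^2+o(1)\) for every coordinate \(a\). In particular, all limit points of \(\overline w_{i,t}\) lie in \(\K\).
\end{enumerate}
\end{lemma}

\begin{proof}
The updates are invariant under rescaling the loss, so we build the buffers from \(g_{i,t}\). For Adam, fix a row and a coordinate of the rotated basis. Let \(g_t\) be that entry, and let \(m_t,v_t\) be the buffers after it is included. All three vanish for \(t<0\). By Jensen's inequality,
\begin{equation}\label{eq:jensen}
m_t^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{t-j}^2\le\frac{1-\beta_1}{1-\beta_2}\,v_t .
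\end{equation}
This proves (a) for Adam. For the other methods (a) and (c) are immediate.

By (a) and the softmax formula, \(|p_{q,t-j}/p_{q,t}-1|\le e^{C(S_t-S_{t-j})}-1\). Therefore
\[
\|g_{i,t-j}-g_{i,t}\|\le\bigl(e^{C(S_t-S_{t-j})}-1\bigr)P_{i,t}.
\]
Fix \(\beta\in(0,1)\) and any \(C\). Since \(\eta_t\to0\), we have \(e^{C(S_t-S_{t-j})}\le C'\beta^{-j/2}\). Dominated convergence gives \(\sum_{j\le t}\beta^j(e^{C(S_t-S_{t-j})}-1)\to0\). Hence the momentum row \(m_{i,t}\) satisfies \(\|m_{i,t}-g_{i,t}\|=o(1)P_{i,t}\). For the methods other than Adam, \(\ip{m_{i,t}}{\Delta_{i,t}}=\psi(m_{i,t})\), and (b) follows.

For Adam, the triangle inequality in weighted \(\ell_2\) also gives \(\bigl|\sqrt{v_t}-|g_t|\bigr|=o(1)P_{i,t}\). By \eqref{eq:jensen},
\[
\left|\frac{m_t^2}{\sqrt{v_t}}-|m_t|\right|=\frac{|m_t|}{\sqrt{v_t}}\,\bigl||m_t|-\sqrt{v_t}\bigr|=o(1)P_{i,t}.
\]
Thus \(\ip{m_{i,t}}{\Delta_{i,t}}=\psi(m_{i,t})+o(1)P_{i,t}\), and (b) follows again.

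For (c) we use the telescoping idea of \citet{xieli}. The coordinate does not move while \(v_t=0\), so after shifting time we may assume \(v_0>0\). Substitute \(g_s^2=(v_s-\beta_2v_{s-1})/(1-\beta_2)\) into the first inequality of \eqref{eq:jensen} to get
\[
\frac{m_t^2}{v_t}\le1+\frac{(1-\beta_1)(\beta_2-\beta_1)}{1-\beta_2}\sum_{j\ge1}\beta_1^{j-1}\Bigl(1-\frac{v_{t-j}}{v_t}\Bigr).
\]
Put \(l_t=\log(\sup_sv_s/v_t)\). The gradients are bounded and \(v_t\ge\beta_2^tv_0\), so \(0\le l_t\le C(1+t)\). For \(t\ge j\) we have \(1-v_{t-j}/v_t\le l_{t-j}-l_t\). Since \(\eta_t\) is nonincreasing,
\[
\sum_{t<T}\eta_t\Bigl(1-\frac{v_{t-j}}{v_t}\Bigr)\le j\eta_0+\sum_{j\le t<T}(\eta_{t-j}l_{t-j}-\eta_tl_t)\le j\eta_0+\sum_{t<j}\eta_tl_t\le Cj^2 .
\]
Summing over \(j\) gives \(\sum_{t<T}\eta_tm_t^2/v_t\le S_T+O(1)\), which is (c).
\end{proof}

For \(J\subsetneq[k]\), let \(Q_J\) be the set of constraints that involve at least one class outside \(J\). Put \(\mar_J(W)=\min_{q\in Q_J}\ip{A_q}{W}\).

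\begin{lemma}[Margin growth with frozen rows]\label{lem:frozen}
Suppose the data are separable. For every \(J\subsetneq[k]\) and every \(V\) with rows in \(\K\),
\[
\liminf_{t\to\infty}\mar_J(\overline W_t)\ge\mar_J(V)-\sum_{i\in J}\limsup_{t\to\infty}\Av_t\|\Delta_i-v_i\| .
\]
\end{lemma}

\begin{proof}
We first show that \(L(W_t)\to0\). Choose \(V^0\) with rows in \(\K\) and positive margin. On the segment from \(W_t\) to \(W_{t+1}\), each softmax probability changes by a factor \(1+o(1)\). The mean value theorem and Lemma~\ref{lem:opt}(b) give
\[
L(W_{t+1})\le L(W_t)-\frac{\alpha_t}{N}\bigl(\mar(V^0)-o(1)\bigr)\sum_qp_{q,t}.
\]
Thus the loss eventually decreases. Since \(\sum_t\alpha_t=\infty\), also \(\liminf_t\sum_qp_{q,t}=0\). Hence \(L(W_t)\to0\), and so \(p_{q,t}=(1+o(1))e^{-\ip{A_q}{W_t}}\).

Now consider
\[
F(W)=-\log\sum_{q\in Q_J}e^{-\ip{A_q}{W}}\le\mar_J(W).
\]
Its Hessian is bounded, and \(\nabla F(W_t)=H_t+o(1)\), where
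\[
H_t=Z_t^{-1}\sum_{q\in Q_J}p_{q,t}A_q,\qquad Z_t=\sum_{q\in Q_J}p_{q,t}.
\]
If \(i\notin J\), every constraint involving \(i\) belongs to \(Q_J\). Therefore \(h_{i,t}=g_{i,t}/Z_t\) and \(P_{i,t}\le Z_t\). Lemma~\ref{lem:opt}(b) then gives \(\ip{h_{i,t}}{\Delta_{i,t}}\ge\ip{h_{i,t}}{v_i}-o(1)\). If \(i\in J\), we use \(\|h_{i,t}\|\le1\). Since \(\ip{H_t}{V}\ge\mar_J(V)\),
\[
F(W_{t+1})-F(W_t)\ge\alpha_t\Bigl(\mar_J(V)-\sum_{i\in J}\|\Delta_{i,t}-v_i\|-o(1)\Bigr).
\]
Sum over time and divide by \(\sum_{s<t}\alpha_s\).
\end{proof}

\section{Geometry of Rounding}\label{app:round}

\begin{lemma}[Concentration]\label{lem:conc}
Fix unit vectors \(u,v\), a vector \(x\) with \(\|x\|\le1\), and \(\delta>0\). Each of the following fails with probability at most \(Ce^{-cd\delta^2}\).
\begin{enumerate}[label=(G\arabic*)]
\item \(\bigl|c_d\|Ru\|_1-1\bigr|\le\delta\).
\item \(|\ip{\rd(u)-u}{x}|\le\delta\).
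\item \(d^{-1}\#\{a:\sqrt d\,|(Ru)_a|\le\tau\}\le2\tau+\delta\) for all \(\tau>0\), and \(Ru\) has no zero entry.
\item \(|\ip{\rd(u)}{\rd(v)}-\arcsin\ip uv|\le\delta\).
\end{enumerate}
\end{lemma}

\begin{proof}
The deviations are bounded, so we may assume \(\delta\le1\). Write \(Ru=z/\|z\|\) with \(z\) standard Gaussian. The functions \(\|z\|_1/d\) and \(\|z\|/\sqrt d\) are \(d^{-1/2}\)-Lipschitz, with means \(\sqrt{2/\pi}\) and \(1-O(1/d)\). Gaussian concentration gives (G1). For (G3), combine \(\|z\|\le2\sqrt d\), the bound \(\mathbb P(|z_1|\le2\tau)\le2\tau\), and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality.

For (G2), write \(x=\ip uxu+x_\perp\). The first part is controlled by (G1), since \(\ip{\rd(u)}u=c_d\|Ru\|_1\). Given \(Ru\), the vector \(Rx_\perp\) is uniform on a sphere of radius at most one in \((Ru)^\perp\), while \(R\rd(u)\) is fixed with norm \(\sqrt{\pi/2}\). Spherical concentration controls their inner product.

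For (G4), let \(F\) be an orthonormal \(d\times2\) frame whose span contains \(u\) and \(v\). We may write \(RF=Z(Z^\top Z)^{-1/2}\) with \(Z\) standard Gaussian. Then \(\sign(Ru)=\sign(Zu')\) for \(u'=(Z^\top Z/d)^{-1/2}F^\top u\), and similarly for \(v\). With the required probability, \(Z^\top Z/d\) is close enough to \(I_2\) that \(|\angle(u',v')-\angle(u,v)|\le\delta/2\).

A row of \(Z\) gives different signs exactly when its direction lies in two arcs of total length \(2\angle(u',v')\). The DKW inequality is uniform over arcs, so the fraction \(f\) of such rows satisfies \(|\pi f-\angle(u',v')|\le\delta/2\) with the required probability. Finally, \(\ip{\rd(u)}{\rd(v)}=\pi/2-\pi f\).
\end{proof}

The next lemma separates large and small coordinates, as in the sign-rigidity argument of \citet{kim}. We apply this to the individual updates as well as to their average.

\begin{lemma}[Saturation]\label{lem:sat}
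Let \(u\) be a unit vector satisfying (G3), and let \(\tau>0\). For a sign method, put \(D_t=\psi(u)-\ip u{\overline w_{i,t}}\). Then, as \(t\to\infty\),
\[
\Av_t\|\Delta_i-\rd(u)\|^2\le\pi\bigl(D_t/\tau+4\tau+2\delta\bigr)+o(1).
\]
Likewise, every \(w\) in the cube \(\K\) satisfies \(\|w-\rd(u)\|^2\le\pi(D/\tau+4\tau+2\delta)\), where \(D=\psi(u)-\ip uw\).
\end{lemma}

\begin{proof}
Let \(s_a=1-\sign((Ru)_a)(R\overline w_{i,t})_a/c_d\). By Lemma~\ref{lem:opt}(c), \(-o(1)\le s_a\le2+o(1)\). Expanding the square and using the same lemma bounds the left side by \((\pi/d)\sum_as_a+o(1)\). Also \(D_t=c_d\sum_a|(Ru)_a|s_a\).

The coordinates with \(\sqrt d\,|(Ru)_a|>\tau\) therefore contribute at most \(D_t/\tau+o(1)\) to \(d^{-1}\sum_as_a\). By (G3), the others contribute at most \(2(2\tau+\delta)+o(1)\). The second claim is the same computation for a constant sequence.
\end{proof}

\begin{lemma}[Signal and noise]\label{lem:noise}
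Let \(U\) be deterministic with a fixed number of unit rows. Let \(P\) project onto their span, and put \(\Xi=\rd(U)(I-P)\). As \(d\to\infty\), both \(\rd(U)P-U\) and \(\Xi\Xi^\top-\Omega\) tend to zero in mean square. Moreover, \(\Xi O\) has the same law as \(\Xi\) for every orthogonal \(O\) fixing the rows of \(U\).
\end{lemma}

\begin{proof}
Apply (G2) to an orthonormal basis of the span to get the first limit. The second follows from (G4) and the identity
\[
\Xi\Xi^\top=\rd(U)\rd(U)^\top-\rd(U)P\rd(U)^\top .
\]
Replacing \(R\) by \(RO\) preserves its law and replaces \(\rd(U)\) by \(\rd(U)O\).
\end{proof}

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Construction of \(U\).}
Start with \(J_0=\varnothing\). At stage \(j\in[k]\), unit vectors \(u_i\) have been chosen for \(i\in J=J_{j-1}\). Let \(V^j\) maximize \(\mar_J(V)\) subject to \(\|V\|_{\row}\le1\) and \(v_i=u_i\) for \(i\in J\). Call the value \(\Gamma_j\). By the minimax theorem, there is a probability vector \(\lambda\) on \(Q_J\) such that \(H=H^j=\sum_q\lambda_qA_q\) satisfies
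\begin{equation}\label{eq:dual}
\Gamma_j=\sum_{i\in J}\ip{h_i}{u_i}+\sum_{i\notin J}\|h_i\|,\qquad \ip HW\ge\mar_J(W)\quad\text{for all }W.
\end{equation}
Let \(b_i\) be the \(\lambda\)-mass of the constraints involving \(i\). Then \(\sum_ib_i=2\), and \(h_i\) is a signed combination of inputs with total weight \(b_i\). Inputs of class \(i\) have positive sign and the others have negative sign. By Assumption~\ref{ass:ovr},
\[
\gamma b_i\le\ip{a_i}{h_i}\le\|h_i\|\le b_i .
\]
Every constraint in \(Q_J\) involves a class outside \(J\), so some \(i_j\notin J\) has \(b_{i_j}\ge1/k\). Thus \(\|h_{i_j}\|\ge\gamma/k\). Set \(u_{i_j}=\widehat h_{i_j}\) and \(J_j=J\cup\{i_j\}\). After \(k\) stages we obtain \(U\), with unit rows in the span of the inputs.

A lexicographic maximizer \(W\) exists by compactness. Suppose it agrees with \(U\) on \(J=J_{j-1}\). Then \(W\) and \(V^j\) have the same margins outside \(Q_J\). If \(\mar_J(W)<\Gamma_j\), then \(V^j\) would be lexicographically better. Hence \(\ip HW\ge\Gamma_j\), and \eqref{eq:dual} forces \(w_{i_j}=u_{i_j}\). By induction, \(W=U\).

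\paragraph{Row methods.}
Suppose \(\overline w_{i,t}\to u_i\) for all \(i\in J=J_{j-1}\). For these rows,
\[
\Av_t\|\Delta_i-u_i\|^2\le2-2\ip{u_i}{\overline w_{i,t}}\to0 .
\]
Lemma~\ref{lem:frozen} with \(V=V^j\) gives \(\liminf_t\ip H{\overline W_t}\ge\Gamma_j\). Since \(\|\overline W_t\|_{\row}\le1\), \eqref{eq:dual} forces \(\overline w_{i_j,t}\to u_{i_j}\). Induction proves (i).

\paragraph{Sign methods.}
Consider the normalized nonzero rows of all the \(V^j\) and \(H^j\). These are at most \(2k^2\) deterministic vectors, and they include the \(u_i\). Work on the event that each satisfies (G1), (G3), and (G2) for every training input. By Lemma~\ref{lem:conc}, this event has the stated probability. Define
\[
\rho_j=\sum_{i\in J_j}\limsup_{t\to\infty}\bigl(\Av_t\|\Delta_i-\rd(u_i)\|^2\bigr)^{1/2},\qquad \epsilon_j=\rho_j+\delta .
\]

Fix stage \(j\). The matrix \(\rd(V^j)\) has rows in \(\K\), and (G2) gives \(\mar_J(\rd(V^j))\ge\Gamma_j-2\delta\). By Lemma~\ref{lem:frozen},
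\begin{equation}\label{eq:lower}
\liminf_{t\to\infty}\ip H{\overline W_t}\ge\Gamma_j-2\delta-\rho_{j-1}.
\end{equation}
We bound the same quantity from above, one row at a time. For \(i\in J\), (G2) gives
\[
\ip{h_i}{\overline w_{i,t}}\le\ip{h_i}{u_i}+b_i\delta+\|\overline w_{i,t}-\rd(u_i)\| .
\]
For \(i\notin J\), Lemma~\ref{lem:opt}(c) and (G1) give
\[
\ip{h_i}{\overline w_{i,t}}\le\psi(h_i)+o(1)\le\|h_i\|+b_i\delta+o(1).
\]
For \(i=i_j\) we keep the deficit \(D_t=\psi(u_{i})-\ip{u_{i}}{\overline w_{i,t}}\), using \(\ip{h_i}{\overline w_{i,t}}=\psi(h_i)-\|h_i\|D_t\). Summing over the rows and using \eqref{eq:dual} and Jensen's inequality,
\[
\ip H{\overline W_t}\le\Gamma_j+2\delta+\rho_{j-1}-\|h_{i_j}\|D_t+o(1).
\]
Comparison with \eqref{eq:lower} yields
\begin{equation}\label{eq:deficit}
\limsup_{t\to\infty}D_t\le\frac k\gamma\,(4\delta+2\rho_{j-1})\le\frac{5k\epsilon_{j-1}}{\gamma}.
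\end{equation}

Apply Lemma~\ref{lem:sat} with \(\tau=(k\epsilon_{j-1}/\gamma)^{1/2}\ge\delta\). The mean squared error of row \(i_j\) is asymptotically at most \(11\pi\tau\), and \(\sqrt{11\pi}<6\). Hence, whenever \(\epsilon_{j-1}\le1\),
\[
\epsilon_j\le\epsilon_{j-1}+6(k\epsilon_{j-1}/\gamma)^{1/4}\le7(k\epsilon_{j-1}/\gamma)^{1/4}.
\]
Since \(\epsilon_0=\delta\) and \(7\cdot14^{1/4}<14\), induction gives
\[
\epsilon_j\le(14k/\gamma)\,\delta^{4^{-j}}\le\varepsilon\qquad(0\le j\le k).
\]
Finally, \(\limsup_t\|\overline W_t-\rd(U)\|_{\mathrm F}\le\rho_k\le\varepsilon\) by Jensen's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Let \(E_t=\overline W_t^{\sign}-\rd(U)\). If an orthogonal matrix \(O\) fixes the training inputs, then \(R\) and \(RO\) produce the same rotated training set. Thus replacing \(R\) by \(RO\) replaces \(E_t\) by \(E_tO\). The Haar average of \(O\Sigma O^\top\) over such \(O\) is
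\[
\Pi\Sigma\Pi+\frac{\tr((I-\Pi)\Sigma)}{\tr(I-\Pi)}\,(I-\Pi)\preceq C_0I,
\]
where the second term is omitted if \(\Pi=I\). Hence \(\E\|E_tx\|^2\le C_0\E\|E_t\|_{\mathrm F}^2\). By Lemma~\ref{lem:opt}(a), \(E_t\) is bounded uniformly in \(d\) and \(t\). Theorem~\ref{thm:main} and the reverse Fatou lemma give \(\limsup_t\E\|E_tx\|^2\to0\) as \(d\to\infty\).

In the notation of Lemma~\ref{lem:noise},
\[
\rd(U)x=Ux+(\rd(U)P-U)Px+\Xi x .
\]
Since \(P\preceq\Pi\), we have \(\E\|Px\|^2\le kC_0\). The middle term therefore tends to zero in mean square.

For fixed \(x\), the last term has the law of \(\|(I-P)x\|\,\Xi\zeta\), where \(\zeta\) is an independent uniform unit vector in the range of \(I-P\). Let \(\chi\) be an independent chi variable with \(d-\operatorname{rank}P\) degrees of freedom. Given \(\Xi\), the vector \(\chi\Xi\zeta\) has law \(\mathcal N(0,\Xi\Xi^\top)\). Also
\[
\E\|(\chi-\sqrt d)\,\Xi\zeta\|=O(d^{-1/2}).
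\]
By Lemma~\ref{lem:noise} and uniform continuity of the matrix square root, the law of \(\sqrt d\,\Xi\zeta\) is within \(o(1)\) of \(\mathcal N(0,\Omega)\) in Wasserstein-1 distance. The factor \(\|(I-P)x\|/\sqrt d\) has bounded mean, since \(\tr\Sigma\le C_0d\). It differs from \(\|x\|/\sqrt d\) by at most \(\|Px\|/\sqrt d\). This proves the limit, and Jensen's inequality gives the ordering for convex losses.

For the last claim, Markov's inequality gives a fixed \(M\) such that \(\|Ux\|\le M\) and \(c_0\le\|x\|^2/d\le M\) hold together with probability at least \(c_0/2\). Since \(\|u_1-u_2\|\ge\gamma_{\row}\ge2\gamma\),
\[
\operatorname{Var}(\xi_1-\xi_2)=2\theta_{12}-\|u_1-u_2\|^2\ge4\gamma^2(c_*^{-1}-1).
\]
The Jensen gap of cross-entropy is continuous in the mean logits, the noise scale and \(\Omega\). It is positive whenever \(\xi_1-\xi_2\) is nondegenerate and the scale is positive. Compactness gives a uniform lower bound on the event above. \qed

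\subsection{Proof of Theorem~\ref{thm:acc}}

\paragraph{Reduction to one pair.}
For a classifier with positive margins at all centers, put
\[
\mathcal I(W)=\min_{r,\,j\ne y(r)}\frac{\ip{w_{y(r)}-w_j}{\mu_r}^2}{(w_{y(r)}-w_j)^\top\Sigma_r(w_{y(r)}-w_j)}\le\kappa .
\]
As in \citet{kim}, the minimizing pair and a union bound give
\[
(\min_r\pi_r)\,\Phi\bigl(-\sqrt{d\,\mathcal I(W)}/\sigma\bigr)\le\Err(W)\le k\,\Phi\bigl(-\sqrt{d\,\mathcal I(W)}/\sigma\bigr).
\]
Hence, uniformly in \(W\),
\begin{equation}\label{eq:exp}
-(2\sigma^2/d)\log\Err(W)=\mathcal I(W)+o(1).
\end{equation}

There are \(e^{o(d)}\) centers and classes. By (G2) and (G4), uniformly in all indices,
\begin{equation}\label{eq:pairs}
\ip{\rd(u_i)}{\mu_r}=\ip{u_i}{\mu_r}+\oP(1),\qquad \|\rd(u_i)-\rd(u_j)\|^2=2\theta_{ij}+\oP(1).
\end{equation}
On classifiers with bounded rows and center margins at least \(\gamma_0/2\), the denominators in \(\mathcal I\) are at least \(\gamma_0^2/(4\kappa)\). So \(\mathcal I\) is Lipschitz there in the row norm. By \eqref{eq:R}, the limit points of the two exponents are \(\mathcal I(U)+o(1)\) and \(\mathcal I(\rd(U))+\oP(1)\). Together with \eqref{eq:pairs}, this proves the formulas in (ii).

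\paragraph{The ordering.}
Let \((r,j)\) attain \(\mathcal I(U)\), and put \(i=y(r)\) and \(w=u_i-u_j\). Apply Lemma~\ref{lem:noise} to these two rows. It gives
\[
\rd(u_i)-\rd(u_j)=w+\zeta+\oP(1),\qquad \|\zeta\|^2=2\theta_{ij}-\|w\|^2+\oP(1),
\]
where the law of \(\zeta\) is rotation invariant in \(\{u_i,u_j\}^\perp\). Since \(\tr\Sigma_r=d\) and \(\Sigma_r\preceq\kappa I\), Chebyshev's inequality gives \(\zeta^\top\Sigma_r\zeta=\|\zeta\|^2+\oP(1)\) and \(\zeta^\top\Sigma_rw=\oP(1)\). By the definition of \(c_*\), we have \(2\theta_{ij}\ge\|w\|^2/c_*\). Therefore
\[
\frac{\mathcal I(\rd(U))}{\mathcal I(U)}\le\frac{w^\top\Sigma_rw}{w^\top\Sigma_rw+(c_*^{-1}-1)\|w\|^2}+\oP(1)\le\frac{\kappa}{\kappa+c_*^{-1}-1}+\oP(1).
\]
Since \(\mathcal I(U)\ge\gamma_0^2/(4\kappa)\), part (i) follows.

\paragraph{Sharpness.}
We use the following certificate. Let \(U\) have unit rows, and let \(H\) be a nonnegative combination of the \(A_q\) that attain \(\mar(U)\). If each \(h_i\) is a positive multiple of \(u_i\), then \(U\) is the unique maximizer of the row-norm margin. Indeed, \(\mar(W)\ge\mar(U)\) implies \(\ip HW\ge\sum_i\|h_i\|\), which forces \(W=U\) in the unit row ball.

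Fix \(\phi\in(0,\pi/2)\) and \(a=\min\{1,2(1-\cos\phi)\}\). In \(\R^2\subset\R^d\), let
\[
u_1=(-1,0),\qquad u_2=(\cos\phi,\sin\phi),\qquad u_3=(\cos\phi,-\sin\phi).
\]
Take \(x_1=au_1\), \(x_2=u_2\), \(x_3=u_3\), with \(y_n=n\). Any two inputs are linearly independent, and a positive combination of all three vanishes. A vector with inner product \(-1\) with two of them thus has positive inner product with the third. So Assumption~\ref{ass:ovr} holds.

Divided by \(1+\cos\phi\), the margins of \(U\) are \(a\) for the constraints \((1,2),(1,3)\), are \(1\) for \((2,1),(3,1)\), and are \(2(1-\cos\phi)\) for \((2,3),(3,2)\). If \(\phi\ge\pi/3\), take \(H=A_{(2,1)}+A_{(3,1)}\). Otherwise take
\[
H=\frac{\cos\phi}{a}\bigl(A_{(1,2)}+A_{(1,3)}\bigr)+\frac12\bigl(A_{(2,3)}+A_{(3,2)}\bigr).
\]
In both cases the rows of \(H\) are \(2\cos\phi\,u_1\), \(u_2\) and \(u_3\). Hence \(U\) is the limit in Theorem~\ref{thm:main}.

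Use one test component, with label \(2\) and center \((\cos s,\sin s)\). For small fixed \(s>0\), both minima in (ii) are attained at \(j=3\). The ratio is then \((1-\cos2\phi)/(2\phi)\). The maximum defining \(c_*\) is attained at \(\theta=2.331\ldots<\pi\), so this ratio takes every value in \((0,c_*]\). \qed

\subsection{Proof of Proposition~\ref{prop:rr}}

We use a row-wise form of the cancellation over epochs in \citet{li} and \citet{kim}. Let \(g_i^B(W)\) be row \(i\) of \(-N\nabla L_B(W)\), where \(L_B\) is the mean loss on the batch \(B\). As in Lemma~\ref{lem:opt}, evaluating all past batches at \(W_t\) changes the momentum row by \(o(1)P_{i,t}\).

The sum of \(g_i^B(W_t)-g_{i,t}\) over a full epoch is zero. Over part of an epoch it has norm at most \(2mP_{i,t}\), so over any time interval it has norm at most \(4mP_{i,t}\). Summation by parts gives
\[
\|m_{i,t}-g_{i,t}\|\le\bigl(4m(1-\beta)+o(1)\bigr)P_{i,t}.
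\]
Since \(\K\) has radius at most \(\sqrt{\pi/2}\), Lemma~\ref{lem:opt}(b) holds with error \((\delta/2+o(1))P_{i,t}\).

Each constraint involves two classes, so both estimates in the proof of Lemma~\ref{lem:frozen} lose at most \(\delta\). The loss still tends to zero, because \(V^1\) and \(\rd(V^1)\) have margin at least \(2\gamma-2\delta>\delta\). In \eqref{eq:deficit}, \(4\delta\) becomes \(5\delta\), and the last inequality there still holds. This proves the claim for Signum.

For RowGDM, repeat the induction with \(\rd\) replaced by the identity. Then \(\psi(u)=1\) for unit \(u\), and (G2) holds exactly. The bound of Lemma~\ref{lem:sat} also holds, because \(0\le D_t\le2\) and
\[
\Av_t\|\Delta_i-u\|^2\le2D_t\le\pi(D_t/\tau+4\tau).
\]
This completes the proof. \qed

\section{Proofs of the Extensions}\label{app:ext}

\subsection{Proofs of Theorem~\ref{thm:many} and Corollary~\ref{cor:stable}}

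By Lemma~\ref{lem:frozen} with \(J=\varnothing\), every limit point \(W\) of a row method maximizes the row-norm margin. The first bound follows from \(\|w_i-u_i\|^2\le2(1-\ip{u_i}{w_i})\).

For the second, define the affine functions
\[
f_q(V)=\ip{A_q}V-\gamma_{\row}+5\delta,\qquad f_0(V)=\sum_i\nu_i(1-\ip{u_i}{v_i})-\omega(5\delta).
\]
By the definition of \(\omega\), their minimum is nonpositive on the unit row ball. By the minimax theorem, some convex combination \(f(V)=\ip GV+b\) of them is nonpositive there. Thus \(\sum_i\|g_i\|+b\le0\), and also \(\sum_i\|g_i\|\le2\).

Let \(V^*\) maximize the row-norm margin. Work on the event that the normalized nonzero rows of \(G\), \(U\) and \(V^*\) satisfy (G1), (G3), and (G2) for every training input. This event has the stated probability. By (G1), \(f\le2\delta\) on all matrices with rows in the cube \(\K\).

Let \(W\) be a limit point of a sign method. Its rows lie in \(\K\). Lemma~\ref{lem:frozen} with \(V=\rd(V^*)\) gives \(\mar(W)\ge\gamma_{\row}-2\delta\), so \(f_q(W)\ge3\delta\) for every \(q\). It follows that \(f_0(W)\le2\delta\). By (G1),
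\[
\sum_i\nu_i\bigl(\psi(u_i)-\ip{u_i}{w_i}\bigr)\le\omega(5\delta)+3\delta .
\]
Lemma~\ref{lem:sat} with \(\tau=\sqrt{\omega(5\delta)+\delta}\) gives the second bound.

For the particular choice of \(U\) and \(\nu\), the minimax theorem gives \(\sum_i\|h_i\|=\gamma_{\row}\). Also
\[
\mar(V)\le\ip HV=\gamma_{\row}\sum_i\nu_i\ip{u_i}{v_i},
\]
so \(\omega(\epsilon)\le\epsilon/\gamma_{\row}\). Take \(\delta=C\sqrt{\log(Nd)/d}\), and use \(k\le N\) and \(\gamma_{\row}\le2\). If this \(\delta\) exceeds one, the bound is trivial.

For the corollary, apply the theorem to each of the \(k\) point masses \(\nu\), with \(\delta=(\log(Nd)/d)^{1/4}\to0\). The hypothesis makes \(\omega(5\delta)\) tend to zero uniformly over these choices. The total failure probability is at most \(CN^3e^{-c\sqrt{d\log(Nd)}}\to0\). \qed

\subsection{Proof of Theorem~\ref{thm:wd}}

Put \(\nu_i=\|g_i\|/\Lambda\). When \(\nu_i>0\), optimality gives \(w_i^*=\rho u_i\) with \(u_i=\widehat g_i\). The matrix \(\rd(W^*)\) is feasible for the second problem, and cross-entropy is \(2\)-Lipschitz in the sup norm of the logits. By convexity,
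\[
\rho\Lambda\sum_i\nu_i\bigl(1-\ip{u_i}{w_i'/\rho}\bigr)\le L(W')-L(W^*)\le2\,\E_x\|(\rd(W^*)-W^*)x\|_\infty .
\]
By the tail bound for (G2) and a union bound over the rows, the right side has mean at most \(C\rho\sqrt{\log k/d}\).

Let \(\epsilon=\Lambda^{-1}\sqrt{\log k/d}\). We may assume \(\epsilon\le1\), since the left side of the theorem is at most \(2\pi\). Because \(\Lambda\le2\), we have \(d^{-1/2}\le C\epsilon\). Let \(\delta_i\) be the smallest \(\delta\ge0\) for which \(u_i\) satisfies (G1) and (G3). Lemma~\ref{lem:conc} gives \(\E\delta_i\le Cd^{-1/2}\). Therefore
\[
\E\sum_i\nu_i\bigl(\psi(u_i)-\ip{u_i}{w_i'/\rho}\bigr)\le C\epsilon .
\]
Apply Lemma~\ref{lem:sat} to \(w_i'/\rho\) with \(\delta=\delta_i\) and \(\tau=\sqrt\epsilon\), and average over \(i\) and \(R\). \qed

\subsection{Proof of Proposition~\ref{prop:limits}}

\paragraph{Part (i).}
Up to a common scaling, take
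\[
x_1=(4,0),\qquad x_2=(0,2),\qquad x_3=(-1/\sqrt3,-1),\qquad x_4=(-15/4,2),
\]
with labels \(1,2,3,2\). By \eqref{eq:exp}, the exponent is the smallest squared distance from a training point to a hyperplane separating its class from another.

For SpecGD and exact-SVD Muon with this schedule, every limit point of \(W_t/\|W_t\|_{\mathrm{op}}\) maximizes the margin over the spectral unit ball (\citealp{fan}; \citealp[Appendix~B]{kim}). Let \(V\in\R^{3\times2}\) have rows of length \(\sqrt{2/3}\) at angles \(0\), \(2\pi/3\) and \(4\pi/3\). Its columns form an orthonormal basis of \(\mathbf1^\perp\), and its row differences have length \(\sqrt2\). Its smallest margin is \(\sqrt2\), attained in particular at \((2,1)\) and \((3,1)\). In the plane,
\[
H:=A_{(2,1)}+3A_{(3,1)}=\frac1{\sqrt2}\,V\begin{pmatrix}3&\sqrt3\\ \sqrt3&5\end{pmatrix}.
\]
The last matrix is positive definite. Thus \(H\) has polar factor \(V\) and nuclear norm \(4\sqrt2\).

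Any \(W\) with \(\|W\|_{\mathrm{op}}\le1\) and margin at least \(\sqrt2\) has \(\ip HW\ge4\sqrt2\), so its first two columns equal \(V\). Since \(WW^\top\preceq I\), its other columns are multiples of \(\mathbf1\) and do not affect row differences. The spectral exponent is therefore \(1\).

For the row methods, let \(u_1=(\cos\phi,\sin\phi)\), \(u_2=\widehat x_2\) and \(u_3=\widehat x_3\). The margins at \((2,1)\) and \((3,1)\) are
\[
2-2\sin\phi\qquad\text{and}\qquad (2+\cos\phi)/\sqrt3+\sin\phi .
\]
They agree for some acute \(\phi\) with \(0.08<\sin\phi<0.1\), and their common value is below \(1.84\). The margin at \((4,3)\) is \(\sqrt3+1/8>1.85\), and all other margins exceed \(2\). Moreover,
\[
u_1=-ax_2-bx_3,\qquad b=\sqrt3\cos\phi>0,\quad a=(b-\sin\phi)/2>0 .
\]
So \(aA_{(2,1)}+bA_{(3,1)}\) is a certificate of the kind used in the sharpness proof, and \(U\) is the unique row-norm maximizer. The row methods converge to it by Lemma~\ref{lem:frozen}. The constraint \((4,3)\) bounds their exponent by
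\[
\frac{(\sqrt3+1/8)^2}{2+\sqrt3}<0.925<\frac1{1.08}.
\]

\paragraph{Part (ii).}
Fix a unit vector \(u\) and a \(1/2\)-net of the unit sphere of \(u^\perp\) with at most \(5^d\) points. Let class \(1\) consist of \(u/4+\sqrt{15}\,z/4\) for \(z\) in the net, and let class \(2\) consist of their negatives. Then \(\gamma=1/4\).

For every \(w\perp u\), some net point has \(\ip wz\le-\|w\|/2\). It follows that the unique row-norm maximizer has rows \(u\) and \(-u\). By (G1), \(\rd(u)\) has component \(1+\oP(1)\) along \(u\), and an orthogonal component of length \(\sqrt{\pi/2-1}+\oP(1)\). Some input \(x\) of class \(1\) therefore satisfies
\[
\ip{\rd(u)}x\le\frac14-\frac{\sqrt{15}}8\sqrt{\frac\pi2-1}+\oP(1)<-0.1+\oP(1).
\]
The same bound holds for any deterministic unit vector within \(o(1)\) of \(u\), by (G4). So for any \(U\) satisfying the first half of \eqref{eq:R}, the margin of \(\rd(U)\) is at most \(-0.2+\oP(1)\). By Lemma~\ref{lem:frozen}, the sign methods eventually have positive margin. Hence the second half of \eqref{eq:R} fails. \qed

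\end{document}
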